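# Robustness of arbitrary classifiers: the √(d/m) law without curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier on $\mathbb R^d$ with a nearly flat decision boundary obeys a simple law: the smallest label-changing perturbation in a random $m$-dimensional subspace is $\sqrt{d/m}$ times larger than the smallest unconstrained one. Deep networks follow this law in experiments, although their boundaries have corners and violate the curvature assumption under which it was proved. We remove all assumptions on the classifier. For data containing some Gaussian noise, we show that every measurable classifier satisfies the lower half of the law at most datapoints, with sharp constant. The upper half also holds, once the adversarial examples in an explicit set of exponentially small probability are discarded. This exception is unavoidable in general, but it is not needed for decision trees or nearest neighbor rules. For arbitrary data distributions, we show that the lower half is governed by the Wasserstein distance between clean and noisy data. When this distance is small, the best achievable accuracies under semi-random and adversarial noise nearly coincide, after rescaling the radius by $\sqrt{d/m}$.

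## 1 Introduction

Modern classifiers tolerate a large amount of random noise, yet a tiny, well-chosen perturbation can change their output [2]. Fawzi, Moosavi-Dezfooli and Frossard [1] connected these two facts through the *semi-random* regime, in which the adversary is confined to a random subspace of dimension $m$. They proved that this confinement multiplies the distance $r$ to the decision boundary by about $\sqrt{d/m}$, provided that

$$\text{curvature of the boundary}\times r\ \lesssim\ m/d. \tag{1}$$

Their experiments on deep networks match the prediction on average to within ten percent. However, the curvature in (1) is a worst case over the whole boundary between two classes, and a single corner makes it infinite. The theorem therefore does not cover ReLU networks, decision trees or nearest neighbor rules. This leaves open which classifiers obey the law, and why.

In this paper we study the question for *all* measurable classifiers, at a typical datapoint. Condition (1) keeps its form, but the curvature of the boundary is replaced by a quantity that depends only on the data. Our main findings are the following.

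- For any data distribution smoothed by Gaussian noise, and for every classifier, the semi-random robustness is at least $(1-\varepsilon)\sqrt{d/m}\,r$. The failure probability is exponentially small in $m$.
- The matching upper bound holds for every classifier after discarding the *isolated* adversarial examples, which form a set of exponentially small probability. If the decision regions consist of $e^{o(m)}$ convex pieces, nothing needs to be discarded.
- For an arbitrary data distribution, the lower bound holds for all classifiers if the noise moves the distribution by much less than $r$ in Wasserstein distance. A converse holds, up to the gap between the distances $W_1$ and $W_2$.
- Semi-random robustness can always be converted into adversarial robustness at the rate $\sqrt{m/d}$. Under the conditions above, the two regimes therefore have the same optimal accuracy.

The analysis of [1] has been extended to other norms and noise models [3] and to other subspaces [4], under regularity conditions on the decision regions. Results for arbitrary classifiers have mostly come from isoperimetry. They bound adversarial robustness in terms of class probabilities [5], or bound the robustness of noisy images in terms of the error rate under noise [6]. They do not compare semi-random and adversarial robustness at the same datapoint. Randomized smoothing [7] turns robustness to Gaussian noise into adversarial robustness of a new classifier, and the conversion in Section 4 is a variant of it. The experiments in [8] indicate that adversarial examples of deep networks occupy large regions of the input space. Our upper bound shows that a weak property of this kind can take the place of flatness.

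Several of our tools are classical. We use the rotation argument of Maurey and Pisier [9] and the Dvoretzky–Milman theorem for Lipschitz functions [10, 11, 12]. We also use Neeman's noise stability inequality [13] and Rota's martingale representation of semigroups [14].

## 2 Definitions and notations

A classifier is any non-constant Borel map $f:\mathbb R^d\to\{1,\dots,L\}$, and its decision regions are $\mathcal R_k=f^{-1}(k)$. We write $|\cdot|$ for the Euclidean norm. For a subspace $\mathcal S$, let

$$r_{\mathcal S}(x)=\inf\{|v| : v\in\mathcal S,\ f(x+v)\neq f(x)\},\qquad r(x)=r_{\mathbb R^d}(x).$$

The *adversarial robustness* $r(x)$ is the distance from $x$ to the decision boundary $\bigcup_k\partial\mathcal R_k$, so it is a 1-Lipschitz function. From now on, $\mathcal S$ is a uniformly random subspace of dimension $m$, independent of the datapoint. We call $r_{\mathcal S}(x)$ the *semi-random robustness*. The case $m=1$ is the *random noise* regime. Events involving $r_{\mathcal S}$ are measurable for the completed measures.

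The letter $g$ denotes a standard Gaussian vector in $\mathbb R^d$, independent of the datapoint. Its law is $\gamma$, and $\Phi$ is the standard normal distribution function.

We say that the data are **$\tau$-smoothed** if $x=z+\tau g_0$, where $z$ is an arbitrary random vector and $g_0$ is an independent standard Gaussian vector. For instance, $z$ may be a natural image, or one fixed point. We put

$$\kappa=\frac1{\tau\sqrt d}.$$

This is the curvature of the sphere near which the noise $\tau g_0$ concentrates. It does not depend on $f$.

Our statements involve universal constants, chosen in the following order: $c_0$ small, then $c$ small, then $C$ large. For an accuracy parameter $\varepsilon\in(0,1)$, we write

$$b=c_0\varepsilon^2m,\qquad \delta=Ce^{-c\varepsilon^2m},\qquad t_{\max}=\frac{c\,\varepsilon}{\kappa}\,\frac md .$$

Thus $r<t_{\max}$ is condition (1) with $\kappa$ in place of the curvature of the boundary.

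## 3 Robustness on smoothed data

### 3.1 A lower bound for every classifier

We begin with the half of the law that guarantees robustness.

**Theorem 1.** *Let the data be $\tau$-smoothed, let $f$ be any classifier, and let $w>0$. With probability at least $1-9e^{-w^2/2}$ over $x$ and $\mathcal S$,*

$$r(x)\ \le\ \frac{\sqrt m+10w}{\sqrt d}\;r_{\mathcal S}(x)+\kappa\,r_{\mathcal S}(x)^2. \tag{2}$$

All proofs are deferred to the appendix. The bound does not depend on the number of classes, and its leading term $\sqrt{m/d}$ is attained by affine classifiers. For $m=1$ it gives

$$r_{\mathcal S}\gtrsim\min\{\sqrt d\,r,\ \sqrt{r/\kappa}\}.$$

In particular, at a typical datapoint with $r\le\tau$, random noise must be at least of order $d^{1/4}r$ to fool any classifier.

Theorem 1 also compares different dimensions. Let $\mathcal S\subset\mathcal S'$ be nested random subspaces of dimensions $m\le m'$. Applying the theorem inside the affine space $x+\mathcal S'$ gives (2) with $\sqrt{m'/d}\,r_{\mathcal S'}(x)$ on the left. Up to the error terms, the ratio $\sqrt{m/d}\,r_{\mathcal S}/r$ is therefore at least 1 and non-increasing in $m$. The same pattern appears in Table 1 of [1].

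### 3.2 Isolated points

The reverse inequality cannot hold for all classifiers. Changing the labels on a fine lattice makes $r$ tiny, while a random subspace through $x$ of dimension $m<d$ almost surely misses the lattice. The next result shows that a very small amount of mass is enough to prevent this. It holds at every point and makes no assumption on the data. For $t>0$, define

$$\sigma_t^2=t^2\Big(\frac{1+\varepsilon}{m}-\frac1d\Big).$$

**Theorem 2.** *Let $f$ be any classifier and $x$ any point. Suppose that some $y$ with $|y-x|\le t$ satisfies*

$$\mathbb P\big(f(y+\sigma_tg)\ne f(x)\big)\ge e^{-b}.$$

*Then $r_{\mathcal S}(x)\le(1+\varepsilon)\sqrt{d/m}\;t$ with probability at least $1-\delta$ over $\mathcal S$.*

An adversarial example thus needs only an exponentially small chance of surviving random noise. Accordingly, we call $y$ **isolated** if

$$\mathbb P\big(f(y+sg)=f(y)\big)<e^{-b}\quad\text{for some }0<s\le\tau\sqrt{b/(8d)}.$$

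Let $N$ be the set of isolated points. The distance to the nearest adversarial example that is not isolated is

$$r^\circ(x)=\inf\{|y-x| : f(y)\ne f(x),\ y\notin N\}.$$

### 3.3 Robustness to semi-random noise

We can now state the two-sided law.

**Theorem 3.** *Let the data be $\tau$-smoothed and let $f$ be any classifier.*

*(i) The isolated points satisfy $\mathbb P(x\in N)\le L\delta$.*

*(ii) With probability at least $1-\delta$ over $x$ and $\mathcal S$,*

$$(1-\varepsilon)\sqrt{\frac dm}\;r(x)\ \le\ r_{\mathcal S}(x)\ \le\ (1+\varepsilon)\sqrt{\frac dm}\;r^\circ(x), \tag{3}$$

*where the left inequality is asserted when $r(x)<t_{\max}$, and the right one when $r^\circ(x)<t_{\max}$.*

*(iii) If the decision regions are unions of $M$ convex sets in total, then (ii) holds with $r$ in place of $r^\circ$, with probability at least $1-M\delta$.*

In this range of radii, the law can fail in only one way: the closest adversarial examples must all lie in one fixed set of exponentially small probability. Section 5 shows that the range of radii and the exponential scale are both of the right order.

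Part (iii) applies to classifiers of infinite curvature. We have $M\le n$ for a decision tree with $n$ leaves, and for the nearest neighbor rule with $n$ training points. We have $M\le n^k$ for a forest of $k$ such trees, and for the $k$-nearest neighbor rule. These classifiers obey the law as soon as $m\gg k\log n$ and $r<t_{\max}$. Agreement with the law is therefore not in itself evidence for (1).

Suppose that $z=0$ and that $f$ is invariant under positive scalings, as is any ReLU network without biases. The proofs then give Theorem 1 and parts (i) and (ii) of Theorem 3 with $\kappa=0$ and $t_{\max}=\infty$. In this case all $s>0$ are allowed in the definition of $N$.

For Gaussian data, we obtain an isoperimetric inequality along random subspaces.

**Corollary 1.** *Let $x\sim\mathcal N(z,\tau^2I)$ and $t<t_{\max}$. Let $k$ be a class of probability $p_k<1-L\delta$. Then*

$$\mathbb P\Big(f(x)=k,\ r_{\mathcal S}(x)>(1+\varepsilon)\sqrt{d/m}\;t\Big)\le\Phi\big(\Phi^{-1}(p_k+L\delta)-t/\tau\big)+\delta .$$

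When $m\gg\sqrt d$, this covers all radii $t=O(\tau)$. A half-space is then asymptotically the most robust decision region of a given probability, just as it is for adversarial noise [5].

## 4 Robustness on general data

We now let $x$ have any distribution $\mu$ with finite second moment. It need not have a density. Let $\mu_s$ be the law of $x+sg$, and let $W_p(s)$ be the $p$-Wasserstein distance between $\mu$ and $\mu_s$. The noise moves each datapoint by about $s\sqrt d$, but it may move the distribution far less. For smoothed data, rescaling $g_0$ shows that $W_2(s)\le\kappa ds^2/2$.

**Theorem 4.** *Let $t>0$ and $s=t/\sqrt m$.*

*(i) Every classifier satisfies*

$$\mathbb P\Big(r(x)\ge t,\ \ r_{\mathcal S}(x)<(1-\varepsilon)\sqrt{d/m}\;t\Big)\ \le\ \Delta:=\frac C{\varepsilon^2}\Big(\frac1m+\frac{W_2(s)^2}{t^2}\Big).$$

*(ii) Conversely, if $W_1(s)\ge32t$, then some binary classifier satisfies*

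$$\mathbb P\Big(r(x)\ge4t,\ \ r_{\mathcal S}(x)\le2\sqrt{d/m}\;t\Big)\ \ge\ \frac{W_1(s)^2}{288\,W_2(s)^2}-e^{-d/2}.$$

When $W_1(s)$ and $W_2(s)$ are comparable and $m$ is large, this gives a criterion. The lower half of the law holds for all classifiers if $W_2(s)\ll t$, and it fails for some classifier if $W_2(s)\gg t$.

We next compare the best classifiers in the two regimes. Let $\ell$ be the true label, with an arbitrary joint distribution with $x$. Define

$$\mathrm{Acc}(f,t)=\mathbb P\big(f(x)=\ell,\ r(x)\ge t\big),\qquad \mathrm{Acc}_m(f,t)=\mathbb P\big(f(x)=\ell,\ r_{\mathcal S}(x)\ge\sqrt{d/m}\;t\big).$$

Assume that $b\ge1$. Given $f$ and $t$, define a *repaired* classifier $\tilde f$ as follows. If some class $k$ satisfies $\mathbb P(f(y+\sigma_tg)\ne k)<e^{-b}$, then this class is unique and we set $\tilde f(y)=k$. Otherwise we set $\tilde f(y)=f(y)$.

**Corollary 2.** *For every classifier $f$,*

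$$\mathrm{Acc}_m(f,(1-\varepsilon)t)\ge\mathrm{Acc}(f,t)-\Delta,\qquad \mathrm{Acc}(\tilde f,t)\ge\mathrm{Acc}_m(f,(1+2\varepsilon)t)-\delta .$$

*If the data are $\tau$-smoothed and $t<t_{\max}$, then $\Delta$ can be replaced by $\delta$, and $\mathbb P(\tilde f(x)\ne f(x))\le L\delta$.*

Taking suprema over all classifiers, including constant ones, gives

$$\sup_f\mathrm{Acc}_m(f,(1+2\varepsilon)t)-\delta\ \le\ \sup_f\mathrm{Acc}(f,t)\ \le\ \sup_f\mathrm{Acc}_m(f,(1-\varepsilon)t)+\Delta .$$

It was suggested in [1] that semi-random robustness might be improved by constraining the curvature of the boundary. Corollary 2 limits every such approach. On smoothed data, a classifier that resists semi-random noise better than the law predicts can be made correspondingly more robust to adversarial noise. This changes an exponentially small fraction of its predictions.

## 5 Examples

Both examples use $x\sim\gamma$, so that $\kappa=1/\sqrt d$.

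**The range of radii is sharp.** For $t\le\sqrt d$, label $x$ by the parity of $\lfloor(|x|+a)/t\rfloor$. Averaging over the offset $a$ shows that $\mathbb P(r(x)\ge t/4)\ge1/2$ for some $a$. Every line through $x$ has a direction along which $|x+v|^2\ge|x|^2+|v|^2$. Whenever $|x|\le2\sqrt d$, it follows that

$$r_{\mathcal S}(x)^2\le2t|x|+t^2\le5t/\kappa .$$

Hence the quadratic term in (2) is needed, and the lower bound in (3) fails when $\kappa t\gg m/d$.

**The exceptional set cannot be much smaller.** Let $n=2m\le d$, and let $\Pi$ be the projection onto the first $n$ coordinates. Give label 2 to the points with $\operatorname{dist}(\Pi x,a\mathbb Z^n)\le\lambda a\sqrt n$, and label 1 to the rest. Here $\lambda$ is a small constant and $a\to0$. Up to $o(1)$ in total variation, we may replace the law of $\Pi x$ by its average over each cubic cell centered at a lattice point.

Standard singular value bounds give $|\Pi v|\le C_1\sqrt{m/d}\,|v|$ for all $v\in\mathcal S$, with probability at least $0.9$ and a universal $C_1$. The perturbations in $\mathcal S$ of norm at most $\rho=\sqrt{d/m}\;a\sqrt n$ then project into an $m$-dimensional ball of radius $C_1a\sqrt n$. Cover this ball by $(3C_1/\lambda)^m$ balls of radius $\lambda a\sqrt n$. After translation by $\Pi x$, each of them reaches label 2 with probability at most $(10\lambda)^n$. A union bound gives $(300C_1\lambda)^m$. For small $\lambda$, we therefore have $f(x)=1$ and $r_{\mathcal S}(x)\ge\rho$ with probability at least $0.8$.

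Now shrink each cell toward its center by the factor $2\lambda$. This map sends every point to label 2, moves it by at most $a\sqrt n/2$, and multiplies the density by $(2\lambda)^{-n}$. Given any set $N'$ with $\gamma(N')\le(2\lambda)^{2m}/20$, the image of $x$ avoids $N'$ with probability at least $0.9$. So the upper bound still fails by a factor of 2, with probability at least $0.7$, after discarding *any* set of probability $e^{-C_2m}$, for a universal $C_2$.

## 6 Conclusion

The $\sqrt{d/m}$ law does not require a flat decision boundary. Its lower half is a property of the data and holds for all classifiers. On smoothed data, its upper half can fail only through isolated adversarial examples, which can be relabeled at negligible cost. Unlike the bounds of [1], the lower bounds here concern typical datapoints, and the center of a small ball shows that this is unavoidable. Whether the closest adversarial examples of a given trained network are isolated remains an empirical question. When an adversarial example survives noise with moderate probability, the hypothesis of Theorem 2 can be confirmed by sampling.

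## Appendix

The published results that we use are listed as (F1)–(F7) in Section A.5. The letter $G$ denotes a matrix with independent standard Gaussian entries. Statements with failure probability $\delta$ are vacuous unless $\delta<1$. In proving them, we may therefore assume that $\varepsilon^2m$ and $b$ exceed any given constant.

### A.1 Proof of Theorem 1 (lower bound)

We first show that a Lipschitz function is nearly constant along most rays from a typical datapoint. We then show that every vector of $\mathcal S$ is close to such a ray.

**Lemma 1.** *Let $x$ be $\tau$-smoothed, let $h$ be 1-Lipschitz, and let $1\le w\le\sqrt d/10$. With probability at least $1-3e^{-w^2/2}$ over $(x,g)$,*

$$|h(x+sg)-h(x)|\le ws+\tfrac58\kappa ds^2\qquad\text{for all }s\ge0 .$$

*Proof.* By conditioning on $z$, translating and rescaling, we may assume that $z=0$ and $\tau=1$. Put $x_\theta=x\cos\theta+g\sin\theta$. The maps $(x,g)\mapsto(x_\theta,\dot x_\theta)$ form a measure-preserving flow. By the theorems of Rademacher and Fubini, almost surely

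$$h(x_\theta)-h(x)=\int_0^\theta\xi_\phi\,d\phi,\qquad \xi_\phi=\langle\nabla h(x_\phi),\dot x_\phi\rangle .$$

Given $x$, the variable $\xi_0$ is centered Gaussian with variance at most 1, so $\mathbb Ee^{w\xi_0}\le e^{w^2/2}$. If $h(x_\theta)-h(x)>w\theta$, then Jensen's inequality gives $\theta^{-1}\int_0^\theta e^{w\xi_\phi}d\phi>e^{w^2}$. By (F3), the probability that this happens for some $\theta>0$ is at most $e^{-w^2/2}$. The same holds for $-h$.

Since $d\ge100$, (F1) applied to the matrix $[x,g]$ gives

$$\sup_\theta|x_\theta|\le\sqrt d+\sqrt2+w\le\tfrac54\sqrt d,$$

except with probability $e^{-w^2/2}$. Finally, take $\theta=\arctan s\le s$. Then $x+sg=\sqrt{1+s^2}\,x_\theta$, and this point is within $s^2|x_\theta|/2$ of $x_\theta$. ∎

The next inequality is a form of Gordon's comparison theorem (see [10, 12]). We include a proof because the constant 1 is essential.

**Lemma 2.** *If $H:\mathbb R^d\to\mathbb R$ is 1-Lipschitz and $G$ is $d\times m$, then $\mathbb E\sup_{|u|=1}H(Gu)\le\mathbb EH(g)+\sqrt m$.*

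*Proof.* By approximation, we may take $H$ smooth with bounded derivatives, and consider finitely many unit vectors $u_i$. Let $F(v)=\beta^{-1}\log\sum_ie^{\beta v_i}$, so that $\partial_{ij}F\le0$ for $i\ne j$. Let $\zeta\in\mathbb R^m$ and $\xi\in\mathbb R$ be further independent standard Gaussians. For $\lambda\in[0,1]$, set

$$Y_i=\sqrt{1-\lambda}\,g+\sqrt\lambda\,Gu_i,\qquad Z_i=\sqrt{1-\lambda}\,\langle\zeta,u_i\rangle+\sqrt\lambda\,\xi .$$

The law of each $Y_i$ and each $Z_i$ does not depend on $\lambda$. Gaussian integration by parts gives

$$\frac{d}{d\lambda}\mathbb EF\big((H(Y_i)+Z_i)_i\big)=\frac12\sum_{i\ne j}\big(1-\langle u_i,u_j\rangle\big)\,\mathbb E\Big[\partial_{ij}F\cdot\big(1-\langle\nabla H(Y_i),\nabla H(Y_j)\rangle\big)\Big]\le0 .$$

Compare $\lambda=1$ with $\lambda=0$, let $\beta\to\infty$, and use $\mathbb E|\zeta|\le\sqrt m$. ∎

**Lemma 3.** *Let $\mathcal G$ be a closed subset of the unit sphere, of normalized measure at least $1/2$. Let $w>0$, and suppose that $\alpha=(\sqrt m+4+w)/\sqrt d<1$. With probability at least $1-e^{-w^2/2}$, every $v\in\mathcal S$ satisfies $|v-ae|\le\alpha|v|$ for some $e\in\mathcal G$ and $0\le a\le|v|$.*

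*Proof.* Let $H$ be the distance to $\sqrt d\,\mathcal G$. We have $\mathbb E(|g|-\sqrt d)^2\le2$, and the norm and direction of $g$ are independent. Hence $\mathbb P(H(g)\le2)\ge1/4$. Since $\operatorname{Var}H(g)\le1$, it follows that $\mathbb EH(g)\le4$.

Realize $\mathcal S$ as the range of $G$. By Lemma 2 and (F1), we have $\sup_{|u|=1}H(Gu)\le\alpha\sqrt d$ with the stated probability. Each $Gu$ is then within $\alpha\sqrt d$ of $\sqrt d\,e$ for some $e\in\mathcal G$. The angle between $Gu$ and $e$ is therefore acute, and its sine is at most $\alpha$. Every nonzero $v\in\mathcal S$ is a positive multiple of some $Gu$, so we can take $a=\langle v,e\rangle$. ∎

*Proof of Theorem 1.* The claim is vacuous if $w<1$. It follows from $r\le r_{\mathcal S}$ if $\sqrt m+10w\ge\sqrt d$. So assume that neither holds. Let $\mathcal G_x$ be the closed set of unit vectors $e$ such that

$$r(x+ae)\ge r(x)-\frac{2wa}{\sqrt d}-\kappa a^2\qquad\text{for all }a\ge0 .$$

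By (F1), $|g|\ge\frac45\sqrt d$ except with probability $e^{-w^2/2}$. Apply Lemma 1 with $h=r$ and $a=s|g|$. It shows that $g/|g|\in\mathcal G_x$ except with probability $4e^{-w^2/2}$. By Markov's inequality, $\mathcal G_x$ has measure at least $1/2$ except with probability $8e^{-w^2/2}$ over $x$.

Fix such an $x$ and apply Lemma 3. Since $r$ is 1-Lipschitz, we get

$$r(x+v)\ge r(x)-\frac{\sqrt m+4+3w}{\sqrt d}\,|v|-\kappa|v|^2\qquad\text{for all }v\in\mathcal S .$$

If $f(x+v)\ne f(x)$, then $r$ vanishes somewhere on the segment from $x$ to $x+v$. Since $4+3w\le10w$, this proves (2).

In the scale-invariant case, $r$ is nonnegative and positively homogeneous. The last step of Lemma 1 then gives $r(x+sg)\ge r(x_\theta)$, and the quadratic term disappears. ∎

### A.2 Proof of Theorem 2 (upper bound)

We use most of the subspace to reach a noisy copy of $y$ exactly. The remaining dimensions are used to find a rare event near that copy.

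**Lemma 4.** *Let $e$ be a unit vector. Let $V\ne0$ be a random vector whose law is invariant under the orthogonal maps fixing $e$. Then $V$ can be coupled with a uniform subspace $\mathcal S_1$ of any given dimension at least 2 so that, for every $\beta$,*

$$\mathbb P(V\notin\mathcal S_1)\le\mathbb P\big(\langle V,e\rangle^2>\beta|V|^2\big)+\mathbb P\big(|P_{\mathcal S_1}e|^2<\beta\big).$$

*Proof.* Draw $V$ and a uniform subspace $\mathcal S_0$ independently. The inner products of $e$ with the unit vectors of $\mathcal S_0$ fill the interval $[-|P_{\mathcal S_0}e|,|P_{\mathcal S_0}e|]$. If $\langle V,e\rangle/|V|$ lies in this interval, choose $V'\in\mathcal S_0$ with $|V'|=|V|$ and $\langle V',e\rangle=\langle V,e\rangle$. Otherwise put $V'=V$.

Let $U$ be an independent uniform orthogonal map fixing $e$. Then $UV'$ has the law of $V$, and $U\mathcal S_0$ is uniform. This pair is the required coupling. ∎

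*Proof of Theorem 2.* Translate and rescale so that $x=0$ and $t=1$, and write $y=|y|e$ with $|e|=1$. Set

$$\sigma=\sigma_1,\qquad \eta=\varepsilon/100,\qquad D=1+\sigma^2d=(1+\varepsilon)d/m,\qquad \rho^2=(1+\varepsilon)D. \tag{4}$$

We must show that $r_{\mathcal S}(0)\le\rho$. Call an event *likely* if it fails with probability at most $C'e^{-c'\eta^2m}$, for universal constants $c',C'$ that do not depend on $c_0$.

Let $g^\perp$ be the component of $g$ orthogonal to $e$. Since $\sigma^2\le2/m$, it is likely that

$$\sigma|\langle g,e\rangle|\le\eta\qquad\text{and}\qquad\big||g^\perp|^2-d\big|\le\eta d. \tag{5}$$

On this event, $|y+\sigma g|^2\le(1+\eta)^2D\le\rho^2$. Therefore, if $c_0$ is small enough, the set

$$A=\{v : f(y+\sigma v)\ne f(0),\ |y+\sigma v|\le\rho\}$$

satisfies $\gamma(A)\ge e^{-b}/2\ge\Phi(-\sqrt{2b})$.

Let $n=\lfloor\eta m\rfloor$ and $V=y+\sigma\sqrt{1-\eta}\,g$. On the event (5),

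$$\frac{\langle V,e\rangle^2}{|V|^2}\le\frac{(1+\eta)^2}{(1+\eta)^2+(1-\eta)^2\sigma^2d}\le\frac{(1+\eta)^2}{(1-\eta)^2D}\le(1-2\eta)\frac md .$$

Let $\mathcal S_1$ be uniform of dimension $m-n$. By (F2), it is likely that $|P_{\mathcal S_1}e|^2\ge(1-2\eta)m/d$. Lemma 4 thus couples $g$ and $\mathcal S_1$ so that $V\in\mathcal S_1$ is likely.

Let $G$ be $d\times n$ and independent of $(g,\mathcal S_1)$. Then $\mathcal S=\mathcal S_1+\operatorname{range}(G)$ is uniform of dimension $m$. For unit vectors $u\in\mathbb R^n$, put

$$X_u=\sqrt{1-\eta}\,g+\sqrt\eta\,Gu .$$

These are standard Gaussian vectors, and their correlations $1-\eta+\eta\langle u,u'\rangle$ are nonnegative. Apply (F4) to the complement of $A$, along finite sets of vectors $u$ increasing to a dense set. This gives

$$\mathbb P(X_u\notin A\text{ for all }u)\le\mathbb P\big(\sqrt{1-\eta}\,\xi+\sqrt\eta\,|\zeta|\le\sqrt{2b}\big),$$

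where $\xi\in\mathbb R$ and $\zeta\in\mathbb R^n$ are independent standard Gaussians.

It is likely that $\sqrt\eta\,|\zeta|\ge\eta\sqrt m/2$ and $\xi\ge-\eta\sqrt m/4$. Also, $\sqrt{2b}<\eta\sqrt m/4$ for small $c_0$. Hence it is likely that $V\in\mathcal S_1$ and that $X_u\in A$ for some $u$. In that case the vector

$$y+\sigma X_u=V+\sigma\sqrt\eta\,Gu$$

lies in $\mathcal S$, has norm at most $\rho$, and changes the label. ∎

### A.3 Proof of Theorem 3 and Corollary 1 (two-sided law)

Let $U_\lambda 1_A(x)=\mathbb P(e^{-\lambda}x+\sqrt{1-e^{-2\lambda}}\,g\in A)$ denote the Ornstein–Uhlenbeck semigroup. The following lemma handles all noise levels at once.

**Lemma 5.** *For every Borel set $A$ and every $p>0$,*

$$\gamma\{x\in A : U_\lambda1_A(x)<p\text{ for some }\lambda>0\}\le4p .$$

*Proof.* Let $(X_\lambda)$ be the stationary Ornstein–Uhlenbeck process. By reversibility and the Markov property,

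$$Q_\lambda:=U_\lambda1_A(X_\lambda)=\mathbb P(X_0\in A\mid X_{\lambda'},\ \lambda'\ge\lambda).$$

Fix a finite set $T$ of positive times, and let $E$ be the event that $Q_\lambda<2p$ for some $\lambda\in T$. Splitting $E$ according to the largest such $\lambda$ gives $\mathbb P(E,\ X_0\in A)\le2p$.

On the other hand, $\mathbb E[Q_\lambda\mid X_0=x]=U_{2\lambda}1_A(x)$. If this is less than $p$ for some $\lambda\in T$, then Markov's inequality gives $\mathbb P(E\mid X_0=x)\ge1/2$. Such points of $A$ therefore have measure at most $4p$. Now let $T$ increase to the positive rationals, and use continuity in $\lambda$. ∎

*Proof of Theorem 3(i).* Condition on $z$, and normalize so that $z=0$ and $\tau=1$. Apply Lemma 5 to each region, with $p=e^{-b/4}$. Outside an event of probability $4Le^{-b/4}+e^{-d/2}\le L\delta$, we have $|x|\le2\sqrt d$, and the region $A$ containing $x$ satisfies

$$\mathbb P(\sqrt{1-s^2}\,x+sg\in A)\ge e^{-b/4}\qquad\text{for all }s\in(0,1).$$

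Moving the center from $\sqrt{1-s^2}\,x$ to $x$ shifts $g$ by a vector of norm at most $s|x|$. The likelihood ratio of this shift has second moment at most $e^{s^2|x|^2}$. By the Cauchy–Schwarz inequality, whenever $s^2\le b/(8d)$,

$$\mathbb P(x+sg\in A)\ge e^{-b/2}e^{-4s^2d}\ge e^{-b}.$$

Thus $x\notin N$.

In the scale-invariant case, $\mathbb P(x+sg\in A)=U_\lambda1_A(x)$ with $e^{-2\lambda}=1/(1+s^2)$. Lemma 5 then applies directly, for all $s>0$. ∎

*Proof of Theorem 3(ii).* Take $w=\varepsilon\sqrt m/20$ in Theorem 1. Suppose that (2) holds, that $t<t_{\max}$, and that $r_{\mathcal S}(x)<(1-\varepsilon)\sqrt{d/m}\;t$. Then

$$r(x)\le(1+\varepsilon/2)(1-\varepsilon)t+c\varepsilon t<t. \tag{6}$$

The choice $t=r(x)$ proves the left inequality in (3).

For the right inequality, let $y\notin N$ satisfy $f(y)\ne f(x)$ and $t=|y-x|<t_{\max}$. If $c\le\sqrt{c_0}/4$, then

$$\sigma_t\le t\sqrt{2/m}\le\tau\sqrt{b/(8d)}. \tag{7}$$

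Since $y$ is not isolated, it satisfies the hypothesis of Theorem 2. Now let $t$ decrease to $r^\circ(x)$ along such points $y$. ∎

*Proof of Theorem 3(iii).* Only the upper bound needs proof. Let $\eta=\varepsilon/100$. Apply Lemma 1, with $w=\eta\sqrt m/6$, to the distance function of each convex piece. By Markov's inequality, the following holds except with probability $12Me^{-w^2/2}$ over $x$: for each piece, the conclusion of the lemma holds with probability at least $3/4$ over $g$.

Fix such an $x$ with $t=r(x)<t_{\max}$. Boundaries of convex sets have measure zero, so we may assume that $t>0$. Let $K$ be a nearest piece with a different label, and let $h$ be the distance to $K$. Since $2\sigma_t\le3t/\sqrt m$, the error in Lemma 1 is at most $\eta t/2+9c\varepsilon t\le\eta t$ for $s\le2\sigma_t$.

Normalize so that $x=0$ and $t=1$, and use the notation (4). With probability at least $1/2$,

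$$|h(\sigma g)-1|\le\eta,\qquad|h(2\sigma g)-1|\le\eta,\qquad\big||g|^2-d\big|\le\eta d .$$

On this event, let $v$ be the projection of $\sigma g$ onto the closure of $K$, and put $q=\sigma g-v$. Then $|q|=h(\sigma g)$ and $\nabla h(\sigma g)=q/|q|$. Convexity of $s\mapsto h(sg)$ gives $|\langle\sigma g,q\rangle|\le2\eta|q|\le3\eta$. Expanding $v=\sigma g-q$ and using $\sigma^2d\ge\varepsilon$, we find

$$\big||v|^2-D\big|\le9\eta D,\qquad\langle\sigma g,v\rangle\ge(1-\eta)\sigma^2d-3\eta>0 .$$

So $|v|<\rho$, and the angle between $g$ and $v$ is acute, with sine at most $|q|/|v|$. The squared distance from $g$ to the ray through $v$ is therefore at most

$$\frac{(1+\eta)^3\,d}{(1-9\eta)D}\le(1-\varepsilon/5)^2m .$$

Let $K'=\{v'\in K:|v'|<\rho\}$. Let $\Omega$ be the set of unit vectors whose inner product with every point of $K'$ is nonpositive. The vector $v$ lies in the closure of $K'$. Hence $\sup_{e\in\Omega}\langle e,g\rangle\le(1-\varepsilon/5)\sqrt m$ with probability at least $1/2$. By (F1), the mean of this supremum is at most $(1-\varepsilon/5)\sqrt m+1$.

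If $\mathcal S$ misses the convex set $K'$, then a separating hyperplane yields a point of $\mathcal S^\perp\cap\Omega$. By (F5), this has probability at most $\exp(-\frac12(\varepsilon\sqrt m/5-2)^2)$. ∎

*Proof of Corollary 1.* Let $E=\{x\in\mathcal R_k:r^\circ(x)>t\}$. The $t$-neighborhood of $E$ lies in $\mathcal R_k\cup N$, which has probability at most $p_k+L\delta$. Gaussian isoperimetry gives

$$\mathbb P(E)\le\Phi\big(\Phi^{-1}(p_k+L\delta)-t/\tau\big).$$

On $\mathcal R_k\setminus E$, apply the right inequality in (3). ∎

### A.4 Proof of Theorem 4 and Corollary 2 (general data)

The next lemma replaces Lemma 1. It turns closeness of the two distributions into stability at individual datapoints.

**Lemma 6.** *Let $x\sim\mu$, let $h$ be 1-Lipschitz, and let $\sigma>0$. Then*

$$\Big(\mathbb E\sup_{0\le s\le\sigma}|h(x+sg)-h(x)|^2\Big)^{1/2}\le\sigma+5W_2(\sigma).$$

*Proof.* Write $W=W_2(\sigma)$. Convolution does not increase Wasserstein distances, so the triangle inequality gives

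$$W_2(\sqrt2\,\sigma)\le2W_2(\sigma). \tag{8}$$

Couple $x$ with $x'\sim\mu_\sigma$ so that $\mathbb E|x-x'|^2=W^2$, with the pair independent of $g$. For $s\le\sigma$, let $y_s=x'+sg$.

Let $\mathsf H$ denote differential entropy. It is finite for all the smoothed laws below, and it increases under convolution. By (F7) and (8), the mutual information between $g$ and $y_s$ satisfies

$$I(g;y_s)=\mathsf H(y_s)-\mathsf H(x')\le\mathsf H(\mu_{\sqrt2\sigma})-\mathsf H(\mu_\sigma)\le4W^2/\sigma^2 .$$

Apply (F6) to the conditional law of $g$ given $y_s$. This produces a standard Gaussian vector $g'$, independent of $y_s$, with $\mathbb E|g-g'|^2\le8W^2/\sigma^2$. Hence

$$\big(\mathbb E\langle\nabla h(y_s),g\rangle^2\big)^{1/2}\le1+\sqrt8\,W/\sigma .$$

Integrating over $s\in[0,\sigma]$ bounds the $L^2$ norm of $\sup_s|h(y_s)-h(x')|$ by $\sigma+\sqrt8\,W$. Replacing $x'$ by $x$ costs at most $2W$. ∎

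*Proof of Theorem 4(i).* We may assume that $\varepsilon\sqrt m\ge16$, since otherwise $\Delta\ge1$. We may also assume that $\alpha=(1+\varepsilon/2)\sqrt{m/d}<1$, since otherwise the event is empty because $r\le r_{\mathcal S}$.

Let $\mathcal G_x$ be the set of unit vectors $e$ such that $r(x+ae)\ge r(x)-\varepsilon t/2$ for all $0\le a\le\sqrt{d/m}\;t$. We have $2s|g|\ge\sqrt{d/m}\;t$ whenever $|g|\ge\sqrt d/2$. This event has probability at least $1/2$ and is independent of $(x,g/|g|)$.

Apply Lemma 6 with $h=r$ and $\sigma=2s$, noting that $W_2(2s)\le4W_2(s)$ by (8). Chebyshev's inequality bounds the expected measure of the complement of $\mathcal G_x$ by

$$\frac{8\,(2s+20W_2(s))^2}{\varepsilon^2t^2}\le\frac\Delta4 .$$

So $\mathcal G_x$ has measure at least $1/2$, except with probability $\Delta/2$.

Now apply Lemma 3 with $w=\varepsilon\sqrt m/2-4$. It fails with probability at most $e^{-\varepsilon^2m/32}\le\Delta/2$. When it succeeds and $r(x)\ge t$, every $v\in\mathcal S$ with $|v|\le(1-\varepsilon)\sqrt{d/m}\;t$ satisfies

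$$r(x+v)\ge t-\varepsilon t/2-(1+\varepsilon/2)(1-\varepsilon)t>0 .$$

The label is therefore constant on this ball of $x+\mathcal S$. ∎

*Proof of Theorem 4(ii).* By Kantorovich duality, there is a 1-Lipschitz function $h$ for which $Z=|h(x+sg)-h(x)|$ has mean at least $W_1(s)$. Since $s\le t\le W_2(s)$, Lemma 6 gives $\mathbb EZ^2\le36W_2(s)^2$. By the Paley–Zygmund inequality,

$$\mathbb P(Z\ge16t)\ge\frac{W_1(s)^2}{144\,W_2(s)^2}.$$

Label each point $y$ by the parity of $\lfloor(h(y)+a)/(16t)\rfloor$, where $a$ is uniform in $[0,16t)$. For each $x$, we have $r(x)\ge4t$ with probability at least $1/2$ over $a$. If $Z\ge16t$, then the label changes on the segment from $x$ to $x+sg$.

Take $\mathcal S$ to be the span of $g$ and $m-1$ further Gaussian vectors. On the event $Z\ge16t$ we then have $r_{\mathcal S}(x)\le s|g|$. Moreover, $|g|\le2\sqrt d$ except with probability $e^{-d/2}$. The claimed bound thus holds on average over $a$, and hence for some $a$. ∎

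*Proof of Corollary 2.* The first inequality follows from Theorem 4(i), or from (6) for smoothed data.

For the second, call $x$ *safe* if $\tilde f$ equals $f(x)$ on the whole ball of radius $t$ around $x$. A safe point with $f(x)=\ell$ counts toward $\mathrm{Acc}(\tilde f,t)$. If $x$ is not safe, then some $y$ in that ball has $\tilde f(y)\ne f(x)$. By the definition of $\tilde f$, this forces $\mathbb P(f(y+\sigma_tg)\ne f(x))\ge e^{-b}$. By Theorem 2, the points that are not safe contribute at most $\delta$ to $\mathrm{Acc}_m(f,(1+2\varepsilon)t)$.

Finally, $\tilde f(y)\ne f(y)$ implies $\mathbb P(f(y+\sigma_tg)=f(y))<e^{-b}$. When $t<t_{\max}$, (7) shows that $y\in N$, and Theorem 3(i) applies. ∎

### A.5 Useful results

**(F1) Gaussian estimates.** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It exceeds its mean by $w$ with probability at most $e^{-w^2/2}$. We have $\sqrt{d-1}\le\mathbb E|g|\le\sqrt d$, and $\mathbb E\|G\|\le\sqrt d+\sqrt m$ when $G$ is $d\times m$. The $t$-neighborhood of a set $E$ has Gaussian measure at least $\Phi(\Phi^{-1}(\gamma(E))+t)$.

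**(F2) Random projections [15].** For a unit vector $e$, a uniform subspace $\mathcal S$ of dimension $m$, and $\eta\in(0,1)$,

$$\mathbb P\big(|P_{\mathcal S}e|^2\le(1-\eta)m/d\big)\le e^{-\eta^2m/4}.$$

**(F3) Maximal ergodic inequality.** For a measure-preserving flow $(R_\theta)$, an integrable function $F\ge0$, and $a>0$,

$$\mathbb P\Big(\sup_{\theta>0}\frac1\theta\int_0^\theta F\circ R_\phi\,d\phi>a\Big)\le\frac{\mathbb EF}a .$$

**(F4) Noise stability [13].** Let $X_1,\dots,X_n$ be jointly Gaussian standard vectors in $\mathbb R^d$, with $\mathbb EX_iX_j^\top=\rho_{ij}I$ and all $\rho_{ij}\ge0$. If $B$ is a Borel set and $H$ is a half-space with $\gamma(H)=\gamma(B)$, then

$$\mathbb P(X_i\in B\text{ for all }i)\le\mathbb P(X_i\in H\text{ for all }i).$$

**(F5) Escape through a mesh [10].** Let $\Omega$ be a closed subset of the unit sphere with $\omega=\mathbb E\sup_{e\in\Omega}\langle e,g\rangle\le\sqrt m-1$. A uniform subspace of codimension $m$ meets $\Omega$ with probability at most $\exp(-\frac12(\sqrt m-1-\omega)^2)$.

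**(F6) Transportation inequality [16].** For every probability measure $\nu$, the squared 2-Wasserstein distance between $\nu$ and $\gamma$ is at most $2\,\mathrm{KL}(\nu\|\gamma)$.

**(F7) Regularization by the heat flow [17, Chapters 4 and 11].** Let $\mu$ and $\nu$ have finite second moments, and let $W$ be their 2-Wasserstein distance. Then

$$\mathsf H(\nu)-\mathsf H(\mu_\sigma)\le W^2/\sigma^2 .$$

This is the evolution variational inequality for the heat flow, integrated up to time $\sigma^2/2$.
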